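# A SHORT PROOF OF THE CHARACTERIZATION OF CONDITIONALLY SPECIFIED GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

Heckerman, Meek and Richardson [7] show that a locally Markov distribution is determined by its full conditionals exactly when its support is connected by single-variable changes, or equivalently when its Gibbs sampler is irreducible. We prove this by one subtraction: if two distributions have the same full conditionals, the set on which the first exceeds the second disconnects the support. We also obtain from a single construction all eight cases that place the resulting model within Lauritzen's hierarchy.

*Keywords:* graphical model, full conditional distribution, Hamming graph, Gibbs sampler, dependency network

*Classification:* 60E05, 62H99

## 1. INTRODUCTION

Lauritzen [10, Ch. 3] attaches five families of distributions to an undirected graph $\mathcal G$ whose vertices index variables with finitely many values:

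- $\mathcal M_P(\mathcal G)$: non-adjacent variables are independent given all the others,
- $\mathcal M_L(\mathcal G)$: each variable is independent of its non-neighbors given its neighbors,
- $\mathcal M_G(\mathcal G)$: two sets of variables are independent given any set that separates them,
- $\mathcal M_F(\mathcal G)$: the distribution is a product of non-negative potentials on the maximal cliques,
- $\mathcal M_E(\mathcal G)$: the distribution is a limit of strictly positive members of $\mathcal M_F(\mathcal G)$.

He proves that all five have the same set $\mathcal M^+(\mathcal G)$ of strictly positive members, and that

$$\mathcal M^+(\mathcal G)\subseteq\mathcal M_F(\mathcal G)\subseteq\mathcal M_E(\mathcal G)\subseteq\mathcal M_G(\mathcal G)\subseteq\mathcal M_L(\mathcal G)\subseteq\mathcal M_P(\mathcal G).\tag{1}$$

These two background facts are the only results we quote, and we use them only in Section 3.

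Building on dependency networks [6], Heckerman, Meek and Richardson [7] add a sixth family, the conditionally specified model $\mathcal M_C(\mathcal G)$. Their main theorem [7, Theorems 2.5 and 2.7] characterizes it by irreducibility of a Gibbs sampler and by connectedness of the support. The proof goes through stationary distributions, the ergodic theorem, and the decomposition of a chain into irreducible classes. Eight separately verified examples then show how $\mathcal M_C(\mathcal G)$ cuts across (1).

The shortest earlier route to uniqueness that we know is Besag's [1] extension of Brook's [2] ratio argument. One fixes a reference state, joins each other state to it by a path, telescopes a product of ratios of conditionals along the path, and normalizes. Kuo and Wang [9], Yao et al. [13] and Emerson [4, Section 4] develop this method to decide whether given conditionals are compatible.

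In Section 2 we prove the theorem without reconstructing the distribution. We need no reference state, product along paths, or Markov chain theory. A second distribution gives an explicit cut of the support, and a cut gives an explicit second distribution. The set we use is the Hahn set of the difference of two measures, a classical device in uniqueness proofs for invariant measures. Reweighting components for the converse is also standard. In Section 3 we derive all eight examples from one construction.

## 2. NOTATION AND DEFINITIONS

Let $\mathcal G$ have finite vertex set $\mathbf V$. The variable $X_V$ takes values in a finite set $\mathcal X_V$, and $\mathcal X=\prod_V\mathcal X_V$. For $x\in\mathcal X$, we write $x_{-V}$ for $x$ with coordinate $V$ removed.

Let $P$ be a distribution on $\mathcal X$ with support $S$. Its *full conditionals* are the functions

$$p_V(x)=P(x_V\mid x_{-V}),\qquad V\in\mathbf V,$$

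where an undefined conditional is recorded as $0$. Thus, for all $x$ and $V$,

$$P(x)=p_V(x)\,P(x_{-V}),\qquad\text{and}\qquad p_V(x)>0\iff x\in S.\tag{2}$$

As in [7], a distribution $P\in\mathcal M_L(\mathcal G)$ belongs to $\mathcal M_C(\mathcal G)$ if no other distribution has the same full conditionals. Section 4 treats the other wording of this definition given in [7].

The *Hamming graph* $\mathcal H$ has vertex set $S$, with two states adjacent when they differ in exactly one coordinate. The *Gibbs sampler* is the chain on $S$ that picks $V$ uniformly and redraws coordinate $V$ from $p_V$. In [7] it is written on a possibly larger set, but the extra states cannot be reached from $S$, and irreducibility is to be understood on $S$.

**Theorem 2.1.** For $P\in\mathcal M_L(\mathcal G)$, the following are equivalent:

(a) $P\in\mathcal M_C(\mathcal G)$;

(b) the Hamming graph $\mathcal H$ is connected;

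(c) the Gibbs sampler is irreducible.

*Proof.* Suppose that $Q\ne P$ has the same full conditionals as $P$. By (2), $Q$ also has support $S$. Both have total mass one, so

$$W=\{x\in S: P(x)>Q(x)\}$$

is neither empty nor all of $S$. Again by (2), for every $V$,

$$P(x)-Q(x)=p_V(x)\,\bigl[P(x_{-V})-Q(x_{-V})\bigr].\tag{3}$$

The first factor is positive on $S$, and the second does not depend on $x_V$. So $P-Q$ has the same sign at adjacent states, and no edge joins $W$ to $S\setminus W$. Thus (b) implies (a).

Conversely, suppose that no edge joins some non-empty proper subset $W$ of $S$ to $S\setminus W$. Double the probabilities on $W$ and renormalize. The result differs from $P$. Support points that share $x_{-V}$ are pairwise adjacent, so they are all multiplied by the same factor, which cancels in $p_V$. Thus (a) implies (b).

Finally, the sampler can move in one step between two distinct states of $S$ exactly when they are adjacent, because each $p_V$ is positive on $S$. Thus (b) and (c) are equivalent. □

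The proof in [7] also admits competitors $Q$ whose conditionals agree with those of $P$ but are defined on fewer conditioning events. These are the distributions satisfying

$$Q(x)=p_V(x)\,Q(x_{-V})\qquad\text{for all }x\text{ and }V.\tag{4}$$

Our proof covers them as well. It needs only that $Q$ vanishes off $S$ and satisfies (3), and both facts follow from (4).

## 3. RELATING THE MODELS

We now recover the relationships summarized in [7, Figure 1b]. Call the four differences

$$\mathcal M_F\setminus\mathcal M^+,\qquad \mathcal M_E\setminus\mathcal M_F,\qquad \mathcal M_G\setminus\mathcal M_E,\qquad \mathcal M_L\setminus\mathcal M_G$$

the *layers*. The claims are that $\mathcal M_C$ lies between $\mathcal M^+$ and $\mathcal M_L$, and that each layer, for a suitable graph, has members both inside and outside $\mathcal M_C$.

### 3.1. Strictly positive distributions

**Lemma 3.1.** $\mathcal M^+(\mathcal G)\subseteq\mathcal M_C(\mathcal G)\subseteq\mathcal M_L(\mathcal G)$. Consequently, all six families have the same strictly positive members.

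*Proof.* The Hamming graph on all of $\mathcal X$ is connected, which gives the first inclusion. The second holds by definition. The strictly positive members of $\mathcal M_L(\mathcal G)$ form $\mathcal M^+(\mathcal G)$, which gives the last assertion. □

### 3.2. Splitting a layer

Form $\widehat{\mathcal G}$ from $\mathcal G$ by adding a vertex $T$ adjacent to every other vertex, with $X_T$ binary. For distributions $P$ and $R$ on $\mathcal X$, define

$$(P\oplus R)(x,1)=\tfrac12P(x),\qquad (P\oplus R)(x,0)=\tfrac12R(x).$$

The case of uniform $R$ is the device used in [7] to connect a support, and example (D5) there glues two disjoint supports in the same way. Arguing separately for each value of $X_T$ is also familiar; see Kahle et al. [8, Lemmas 4.7 and 4.8]. Our observation is that every product distribution $R$ preserves the layer, and that two choices of $R$ give opposite answers for $\mathcal M_C$.

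**Lemma 3.2.** Let $R$ be a product distribution and let $*\in\{F,E,G,L\}$. Then $P\oplus R\in\mathcal M_*(\widehat{\mathcal G})$ if and only if $P\in\mathcal M_*(\mathcal G)$.

*Proof.* For $G$ and $L$, the non-trivial independence statements of $\widehat{\mathcal G}$ are those of $\mathcal G$ with $X_T$ added to the conditioning variables. Such a statement holds for $P\oplus R$ exactly when the original holds for both $P$ and $R$, and it always holds for $R$.

For $F$, the maximal cliques of $\widehat{\mathcal G}$ are those of $\mathcal G$ with $T$ added. A factorization of $P\oplus R$ therefore amounts to one of $P$ together with one of $R$, and $R$ has one.

For $E$, choose strictly positive product distributions $R_n\to R$. If $P_n\in\mathcal M^+(\mathcal G)$ tends to $P$, then $P_n\oplus R_n\in\mathcal M^+(\widehat{\mathcal G})$ tends to $P\oplus R$. If $Q_n\in\mathcal M^+(\widehat{\mathcal G})$ tends to $P\oplus R$, then $Q_n(\,\cdot\mid X_T=1)\in\mathcal M^+(\mathcal G)$ tends to $P$. □

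**Theorem 3.3.** Let $P$ lie in one of the layers for $\mathcal G$, and choose $z$ with $P(z)=0$. Let $U$ be uniform on $\mathcal X$, and let $\delta_z$ be the point mass at $z$. Then $P\oplus U$ and $P\oplus\delta_z$ lie in the corresponding layer for $\widehat{\mathcal G}$, and

$$P\oplus U\in\mathcal M_C(\widehat{\mathcal G}),\qquad P\oplus\delta_z\notin\mathcal M_C(\widehat{\mathcal G}).$$

*Proof.* Both distributions vanish at $(z,1)$, so neither is strictly positive. Since $U$ and $\delta_z$ are product distributions, Lemma 3.2 identifies the layer.

The support of $P\oplus U$ contains the connected set $\mathcal X\times\{0\}$, and each remaining support point $(x,1)$ is adjacent to $(x,0)$. In the support of $P\oplus\delta_z$, the point $(z,0)$ is isolated and is not the only point. Now apply Theorem 2.1. □

It remains to see that each layer is non-empty for some graph. This is known [10], but we verify four standard examples for completeness. All use binary variables $X_A,X_B,X_C,X_D$, with states written $abcd$. We write $\mathcal G_4$ for the cycle $A-B-C-D-A$.

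### 3.3. $\exists\,\mathcal G:\ \mathcal M_F(\mathcal G)\setminus\mathcal M^+(\mathcal G)\ne\emptyset$

**(E1)** The point mass at $0000$.

This is a product distribution, so it factors over $\mathcal G_4$. It is not strictly positive.

### 3.4. $\exists\,\mathcal G:\ \mathcal M_E(\mathcal G)\setminus\mathcal M_F(\mathcal G)\ne\emptyset$

This example is due to Moussouris [12]. Let $h(x)$ count the failures among the four conditions $a=b$, $b=c$, $c=d$, $d\ne a$. They cannot all hold, so $h\ge1$.

**(E2)** The uniform distribution on $\{x:h(x)=1\}$.

It is the limit, as $\varepsilon\downarrow0$, of the distributions proportional to $\varepsilon^{h(x)}$, which lie in $\mathcal M^+(\mathcal G_4)$. On each edge, the state $0010$ agrees with one of the support points $0000$, $0011$, $1110$. A factorization would therefore give it positive probability, whereas $h(0010)=3$.

### 3.5. $\exists\,\mathcal G:\ \mathcal M_G(\mathcal G)\setminus\mathcal M_E(\mathcal G)\ne\emptyset$

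Here we follow Geiger et al. [5]. For $i=0,1$, let $S_i$ be the set of states with $a=b$ and $a+c+d\equiv i\pmod 2$.

**(E3)** The uniform distribution on $S_0$.

The only non-trivial separations in $\mathcal G_4$ are by $\{A,C\}$ and by $\{B,D\}$. Either pair of coordinates determines the point of $S_0$, so (E3) is globally Markov.

Flipping $c$, flipping $d$, and flipping both $a$ and $b$ are three bijections from $S_0$ to $S_1$. For each edge, one of them leaves both coordinates of that edge unchanged. Hence

$$\prod_{x\in S_0}Q(x)=\prod_{x\in S_1}Q(x)$$

for every $Q\in\mathcal M_F(\mathcal G_4)$, and by continuity for every $Q\in\mathcal M_E(\mathcal G_4)$. For (E3), the left side is positive and the right side is zero.

### 3.6. $\exists\,\mathcal G:\ \mathcal M_L(\mathcal G)\setminus\mathcal M_G(\mathcal G)\ne\emptyset$

Take the graph whose only edges are $A-B$ and $C-D$; compare Matúš [11].

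**(E4)** The uniform distribution on $\{0000,1111\}$.

Each variable is determined by its neighbor, so the local property holds. The empty set separates $A$ from $C$, but $X_A$ and $X_C$ are dependent, so the global property fails.

Applying Theorem 3.3 to (E1)–(E4) gives all eight cases of [7, Sections 3.2–3.9], each on five binary variables.

## 4. SUMMARY AND DISCUSSION

The characterization of $\mathcal M_C(\mathcal G)$ rests on identity (3), and the eight cases rest on the choice between $U$ and $\delta_z$. Identity (3) is a close relative of the ratio argument, which is itself short. It saves the reconstruction of $P$, and in exchange gives no formula for $P$.

We close with a point about the definition. In [7], $\mathcal M_C(\mathcal G)$ is also described by asking that $P$ be the only distribution consistent with its *neighbor kernels* $P(x_V\mid x_{\mathrm{ne}(V)})$, each defined where $P(x_{\mathrm{ne}(V)})>0$. Here $Q$ is consistent with these kernels if, whenever $Q(x_{-V})>0$, the kernel at $x_{\mathrm{ne}(V)}$ is defined and equals $Q(\,\cdot\mid x_{-V})$. The two descriptions are presented there as equivalent.

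They are equivalent provided that competitors are confined to $S$. A consistent $Q$ that vanishes off $S$ satisfies (4), so it equals $P$ when $\mathcal H$ is connected. When $\mathcal H$ is disconnected, the reweighted distribution in the proof of Theorem 2.1 has the same support and full conditionals as $P$, and hence the same neighbor kernels.

The proviso is automatic when $P$ is strictly positive. It is also automatic when some vertex is adjacent to all the others, because the kernel of that vertex is positive only on $S$. So all of Section 3 holds under either description.

Without the proviso, however, connectedness does not imply uniqueness for neighbor kernels. The following example uses a frozen coloring, a familiar object in the study of recoloring graphs [3].

**(E5)** Consider the Hamming graph on the proper 3-colorings of the six-cycle. If the even vertices share one color, the odd vertices can be recolored freely with the other two, and vice versa. So all colorings that are constant on a parity class lie in one component $S$. The coloring $z=012012$ is isolated, so $z\notin S$. Let $P$ be uniform on $S$, and let $Q$ be uniform on $S\cup\{z\}$.

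Both supports are unions of components. Under either distribution, therefore, $X_V$ given the other variables is uniform on the colors absent from its neighbors. Every pair of colors on the two neighbors of $V$ occurs in $S$: give the whole parity class of $V$ a color outside the pair. Thus $P$ and $Q$ are distinct locally Markov distributions with identical, everywhere defined neighbor kernels, although the support of $P$ is connected. The characterization in [7] must therefore be read with full conditionals, or with competitors confined to $S$, and we have proved it in both forms.

## REFERENCES

[1] J. Besag: Discussion of "Markov chains for exploring posterior distributions" by L. Tierney. Ann. Statist. *22* (1994), 1734–1741.

[2] D. Brook: On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. Biometrika *51* (1964), 481–483.

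[3] L. Cereceda, J. van den Heuvel, and M. Johnson: Connectedness of the graph of vertex-colourings. Discrete Math. *308* (2008), 913–919.

[4] G. Emerson: On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120 (2026).

[5] D. Geiger, C. Meek, and B. Sturmfels: On the toric algebra of graphical models. Ann. Statist. *34* (2006), 1463–1492.

[6] D. Heckerman, D. M. Chickering, C. Meek, R. Rounthwaite, and C. Kadie: Dependency networks for inference, collaborative filtering, and data visualization. J. Mach. Learn. Res. *1* (2000), 49–75.

[7] D. Heckerman, C. Meek, and T. S. Richardson: Variations on undirected graphical models and their relationships. Kybernetika *50* (2014), 363–377.

[8] T. Kahle, J. Rauh, and S. Sullivant: Positive margins and primary decomposition. arXiv:1201.2591 (2012).

[9] K.-L. Kuo and Y. J. Wang: A simple algorithm for checking compatibility among discrete conditional distributions. Comput. Statist. Data Anal. *55* (2011), 2457–2462.

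[10] S. L. Lauritzen: Graphical Models. Clarendon Press, Oxford 1996.

[11] F. Matúš: On equivalence of Markov properties over undirected graphs. J. Appl. Probab. *29* (1992), 745–749.

[12] J. Moussouris: Gibbs and Markov random systems with constraints. J. Statist. Phys. *10* (1974), 11–33.

[13] Y.-C. Yao, S.-C. Chen, and S.-H. Wang: On compatibility of discrete full conditional distributions: A graphical representation approach. J. Multivariate Anal. *124* (2014), 1–9.
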